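# 1D Fourier Phase Retrieval with an Additive Reference: Energy, Oversampling, and Worst-Case Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex signal of length $N$ and energy at most one can be recovered stably from $2N+1$ Fourier intensities after an impulse with energy of order $N$ is added to it. Holography works with a reference of any energy, but takes about $4N$ samples. We study how much can be gained between these two designs.

Take about $\beta N$ uniform samples, with $\beta$ fixed, and a reference of energy $E$, with $1\le E\le cN$. We prove that for **every** additive reference, the worst-case noise amplification relative to holography is at least $\exp(cN/E)$ if $2<\beta<3$. If $2<\beta<4$, it is at least $(N/E)^{1/4}$ up to logarithmic factors.

Explicit references show that both thresholds are exact. One impulse attains $\exp(O(N/E))$ for $2<\beta<3$ once $E$ exceeds a constant. Three impulses give a polynomial bound for $3<\beta<4$. Five impulses give an exponent that tends to $1/4$ as $\beta$ increases to $4$. In particular, at any fixed oversampling ratio between two and four, bounded noise amplification requires reference energy of order $N$.

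**Keywords:** phase retrieval, over-sampled Fourier measurements, reference design, holography, minimum phase, stability, resultant.

## 1 Introduction

The Fourier intensities of a 1D signal do not determine it. One remedy is to add a known reference before measuring. Huang, Eldar and Sidiropoulos [1] place an impulse $\delta$ directly in front of the signal $\mathbf s\in\mathbb C^N$. When $|\delta|\ge\|\mathbf s\|_1$, the result is minimum phase and can be recovered from about $2N$ samples. To cover all signals of unit energy, this rule needs $|\delta|^2\ge N$, so almost all of the measured energy belongs to the reference. The Kramers–Kronig receiver [2] rests on the same principle.

As discussed in [1], holography [3, 4] makes the opposite choice. It separates the impulse from the signal by a long gap, allows any impulse energy, and doubles the number of samples. This raises the question of whether some other reference combines low energy, fewer than $4N$ samples, and robustness to noise.

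Existing results do not settle this question. Beinert [5] studies uniqueness from additional interference measurements. Gao, Sun, Wang and Xu [6] show that $3N$ is the least number of general affine intensity measurements that determine all of $\mathbb C^N$. They also show that injective systems are bi-Lipschitz on compact sets, with constants that depend on the system. Barmherzig et al. [7] compare references under Poisson noise and prove a lower bound for linear deconvolution, in the holographic regime of fourfold oversampling per dimension.

Without a reference, phase retrieval is unstable in infinite dimensions [8, 9]. Growing lower bounds are known for locally supported measurements [10], and constant lower bounds for arbitrary measurements [11]. These results do not transfer to our setting, since holography is uniformly stable. To our knowledge, no lower bound that grows with $N/E$ was known for arbitrary references of energy $E$.

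We show that the best worst-case noise amplification has three regimes. With $K=N/E$ and oversampling ratio $\beta$, they are as follows. Theorem 1 gives the precise ranges.

| Ratio | Lower bound, for every reference | Achieved by an explicit reference |
|---|---|---|
| $2<\beta<3$ | $e^{cK}$ | $e^{CK}$ |
| $3<\beta<4$ | $cK^{1/4}/\log^5K$ | $CK^{\gamma(\beta)}$, with $\gamma(\beta)\to1/4$ as $\beta\uparrow4$ |
| $\beta\ge4$ | $1/\sqrt2$ | $1/\sqrt2$ (holography) |

Thus, if the amplification is to stay bounded, the order of the energy used in [1] cannot be improved, even with $3.99N$ samples and an arbitrary reference. The exponent also jumps at the holographic ratio: it tends to $1/4$ as $\beta\uparrow4$ and equals $0$ at $\beta=4$.

The exponential lower bound is a localized form of the dimension counting in [6]. The fourth-root bound comes from a perturbation estimate for Bézout's identity, which we obtain by maximizing a resultant.

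Section 2 defines the problem and states the main theorem. Section 3 proves the lower bounds, Section 4 gives the constructions, and Section 5 concludes. Three lemmas are proved in the appendices.

We write $\mathcal T_d$ for the trigonometric polynomials of degree at most $d$, viewed as Laurent polynomials in $z=e^{i\theta}$. Such a polynomial is *real* if it is real on $|z|=1$. For $p\in\{2,\infty\}$, $\|f\|_{p,\rho}$ is the $L^p$ norm on $|z|=\rho$ with normalized measure, and $\|f\|_p=\|f\|_{p,1}$. For $f\in\mathcal T_d$ and $\rho\ge1$, Parseval's identity and the maximum principle give

$$
\|f\|_\infty\le\sqrt{2d+1}\,\|f\|_2,\qquad \|f\|_{p,\rho}\le\rho^d\|f\|_p,\qquad \|f\|_p\le\|f\|_{p,\rho}\ \text{ if $f$ is real.}\tag{1}
$$

Unless stated otherwise, $c,C>0$ depend only on $\beta$ and may change between occurrences.

## 2 The reference design problem

Let $\theta_j=2\pi j/M$, and let $\|f\|_M^2=M^{-1}\sum_j|f(\theta_j)|^2$. This equals $\|f\|_2^2$ when $f$ has degree less than $M/2$.

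A *reference* is any known vector $\mathbf h\in\mathbb C^M$ with energy $E=\|\mathbf h\|^2>0$. It may overlap the signal. For $\mathbf s\in\mathbb C^N$ with $\|\mathbf s\|\le1$, padded with zeros, we measure

$$
b_j(\mathbf s)=\Big|\sum_{t=0}^{M-1}(s_t+h_t)e^{-it\theta_j}\Big|^2,\qquad j=0,\dots,M-1 .
$$

Define the *noise amplification* and its optimal value by

$$
\kappa(\mathbf h)=\sup_{\substack{\mathbf s\ne\mathbf s'\\ \|\mathbf s\|,\|\mathbf s'\|\le1}}\frac{\sqrt E\,\|\mathbf s-\mathbf s'\|}{\|\mathbf b(\mathbf s)-\mathbf b(\mathbf s')\|_M},\qquad \kappa_\star=\inf_{\|\mathbf h\|^2=E}\kappa(\mathbf h).
$$

The factor $\sqrt E$ makes the value for holography independent of $E$. The definition does not refer to a recovery algorithm.

**Theorem 1.** *Fix $\beta>2$. Let $M$ be the least even integer that is at least $\beta N$, and put $K=N/E$. There are $c,C>0$, depending only on $\beta$, such that the following hold for $1\le E\le cN$.*

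*(a) If $2<\beta<3$, then $\kappa_\star\ge e^{cK}$. If also $E\ge C$, then $\kappa_\star\le e^{CK}$.*

*(b) If $2<\beta<4$, then $\kappa_\star\ge cK^{1/4}/\log^5K$. If $3<\beta<4$, then $\kappa_\star\le CK^{\gamma(\beta)}$, where*

$$
\gamma(\beta)=\begin{cases}\dfrac1{2(\beta-3)},&3<\beta<3.99,\\[2mm] \dfrac14+\dfrac52\sqrt{4-\beta},&3.99\le\beta<4.\end{cases}
$$

*(c) If $\beta\ge4$, then $\kappa_\star=1/\sqrt2$.*

### 2.1 Reformulation

Let $S,S',H$ be the transforms of $\mathbf s,\mathbf s',\mathbf h$. Put $r=H/\sqrt E$, $U=(S+S')/(2\sqrt E)$ and $V=S-S'$. As in [6], polarization gives

$$
\mathbf b(\mathbf s)-\mathbf b(\mathbf s')=2\sqrt E\,\Phi,\qquad \Phi=\Phi_r(U,V):=\Re\{(U+r)\overline V\}.
$$

Every interior point of the ball is the midpoint of a short segment in each direction, and $\Phi$ is real-linear in $V$. Hence

$$
\kappa(\mathbf h)=\sup\Big\{\frac{\|V\|_2}{2\|\Phi_r(U,V)\|_M}:\ \|U\|_2^2\le\frac KN,\ V\ne0\Big\},\tag{2}
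$$

where $U$ and $V$ range over transforms of length-$N$ signals. The samples $r_j$ are arbitrary subject to $\|r\|_M=1$. We call $U$ *admissible* if $\|U\|_2^2\le K/N$. An admissible $U$ satisfies $\|U\|_\infty\le\sqrt K$.

By (2), $\kappa_\star$ is nonincreasing in $E$. The formula also has a statistical meaning. Under white Gaussian noise of variance $\sigma^2$, the largest eigenvalue of the Cramér–Rao matrix, maximized over the ball, is $\sigma^2\kappa(\mathbf h)^2/(ME)$.

Multiplying $U,V,r$ by a common power of $z$ does not change $\Phi$. So for $N=2n+1$ we may take $U,V\in\mathcal T_n$.

For fixed $M$ and $E$, $\kappa_\star$ is nondecreasing in $N$. It therefore suffices to prove (a) and (b) for odd $N$ and even $M=\beta N+O(1)$, and we assume this in Sections 3 and 4. There $K\le N$ is larger than a suitable constant, so $N$ is large too.

### 2.2 The two known designs

For a single impulse we may take $r=1$, with $U$ and $V$ supported on $N$ consecutive positive powers of $z$.

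*Holography.* Use the powers $N,\dots,2N-1$, with $M\ge4N-1$. Then $\Re V$ and $\Re\{U\overline V\}$ occupy disjoint DFT frequencies, so $\|\Phi\|_M\ge\|V\|_2/\sqrt2$. Conversely, for any $r$, take $U=0$ and $V=z^N$ or $V=iz^N$. The two values of $\|\Phi\|_M^2$ sum to one. This proves Theorem 1(c).

*The minimum phase design of [1].* Use the powers $1,\dots,N$, with $M\ge2N+1$ and $E\ge4N$. Then $X=1+U$ satisfies $1/2\le|X|\le3/2$ on the closed unit disc. The function $V/X$ is analytic there and vanishes at $0$. Therefore

$$
\|V/X\|_2=\sqrt2\,\|\Re\{V/X\}\|_2=\sqrt2\,\big\|\Phi/|X|^2\big\|_2,
$$

which gives $\kappa\le3\sqrt2$.

By Theorem 1(b) and monotonicity in $E$, this energy has the optimal order.

**Corollary 1.** *Fix $2<\beta<4$ and $\kappa_0<\infty$. For large $N$, every reference with $\kappa(\mathbf h)\le\kappa_0$ has energy at least $c(\beta,\kappa_0)N$.*

## 3 Lower bounds for arbitrary references

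A signal can concentrate its energy on a short run of samples and dominate the reference there. We construct a bad pair $(U,V)$ on such a run.

### 3.1 Localization

Index the samples by $J=\mathbb Z\cap(-M/2,M/2]$. The following windowing lemma is proved in Appendix A.

**Lemma 1.** *Fix $0<\eta<1$. There is $c_0=c_0(\eta)>0$ such that, for all large integers $\ell$ and $\alpha\in\{\ell,2\ell\}$, there is a function $w_\alpha:\mathbb Z\to[0,1]$ with the following properties.*

*It equals $1$ for $|j|\le\alpha$ and $0$ for $|j|>\alpha+\eta\ell$. If $M\ge8\ell$ and $f(x)$ is a finite linear combination of functions $e^{2\pi i\nu x}$ with $|\nu|\le n/M-\eta$, then some $F\in\mathcal T_n$ satisfies*

$$
\sum_{j\in J}(1+|j|)\,|F(\theta_j)-w_\alpha(j)f(j)|\le e^{-c_0\ell}\sup_{j\in\mathbb Z}|f(j)|.
$$

Fix $r$ with $\|r\|_M=1$, a small $\eta=\eta(\beta)>0$, and a large integer $\ell\le M/8$. The weights $(1+|j|/\ell)^{-2}$ sum to at most $3\ell$. Cyclic shifts of the grid preserve $\mathcal T_n$. By averaging over these shifts, we may assume $\sum_{j\in J}|r_j|^2(1+|j|/\ell)^{-2}\le3\ell$. In particular,

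$$
\sum_{|j|\le2\ell}|r_j|^2\le27\ell,\qquad |r_j|\le\sqrt{3\ell}\,(1+|j|).\tag{3}
$$

Set

$$
I=\{j\in\mathbb Z:|j|\le(1+\eta)\ell\},\qquad P=|I|,\qquad d=\Big\lfloor\Big(\frac1{2\beta}-2\eta\Big)P\Big\rfloor .
$$

Then $4d<P$ and $d/P\le n/M-\eta$. Let $\mathcal V$ be the space of functions

$$
v(x)=\sum_{|k|\le d}v_ke^{2\pi ikx/P}
$$

that vanish at all $j\in I$ with $|j|>\ell$. Counting constraints gives

$$
\dim_{\mathbb R}\mathcal V\ge4d+2-4\eta\ell\ge(4/\beta-20\eta)\ell-2.\tag{4}
$$

A nonzero $v\in\mathcal V$ cannot vanish on all of $I$. We normalize it by $\max_{j\in\mathbb Z}|v(j)|=1$. This maximum is attained at some $|j|\le\ell$.

### 3.2 Oversampling below three

**Proposition 1.** *If $2<\beta<3$ and $C\le K\le N$, then every reference has $\kappa\ge e^{cK}$.*

*Proof.* Take $\ell=\lfloor c_1K\rfloor$ with $c_1$ small. We first cancel the reference on $\Lambda=3\mathbb Z\cap[-\ell,\ell]$.

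We use the Montgomery–Vaughan inequality [12, Theorem 1]. If real numbers $x_j$ are $\Delta$-separated modulo one, then

$$
\Big|\sum_{j\ne l}\frac{a_j\overline{a_l}}{\sin\pi(x_j-x_l)}\Big|\le\Delta^{-1}\sum_j|a_j|^2 .
$$

Apply it with $x_j=j/M$ for $j\in\Lambda$, and $\Delta=3/M$. The Gram matrix of the corresponding point evaluations on $\mathcal T_n$ has diagonal entries $N$ and off-diagonal entries $\sin(N\pi(x_j-x_l))/\sin\pi(x_j-x_l)$. Writing the numerator as a difference of exponentials shows that its least eigenvalue is at least $N-M/3\ge cN$.

By (3), there is therefore $U\in\mathcal T_n$ with

$$
U(\theta_j)=-r_j\quad(j\in\Lambda),\qquad \|U\|_2^2\le C\ell/N .
$$

This $U$ is admissible when $c_1$ is small.

Next require that $v\in\mathcal V$ satisfy $\Re\{(U(\theta_j)+r_j)\overline{v(j)}\}=0$ for all $|j|\le\ell$. The conditions on $\Lambda$ hold automatically, leaving at most $4\ell/3+2$ real equations. Since $\beta<3$, (4) gives a normalized solution when $\eta$ is small.

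Apply Lemma 1 to $v$ with $\alpha=\ell$, and call the result $V$. The sequence $w_\ell v$ contributes nothing to $\Phi$. Also $|U(\theta_j)+r_j|\le C\sqrt K(1+|j|)$. Hence

$$
\sum_{j\in J}|\Phi(\theta_j)|\le C\sqrt K\,e^{-c_0\ell},\qquad \max_j|V(\theta_j)|\ge\tfrac12 .
$$

The claim follows from (2). ∎

### 3.3 Oversampling below four

When $\beta>3$, cancelling individual samples leaves too many equations. Instead we choose $V$ so that $\Re\{r\overline V\}$ has, locally, only the frequencies that $\Re\{U\overline V\}$ can produce. Finding $U$ then amounts to solving a Bézout equation. That equation may be singular, and the next lemma bounds the cost of repairing it.

**Lemma 2.** *Let $d\ge1$ and $0<\epsilon\le1$. Let $A,B\in\mathcal T_d$ be real, with coefficients of modulus at most one. There are real $A',B'\in\mathcal T_d$, whose coefficients differ from those of $A,B$ by at most $2\epsilon$, with the following property.*

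*Every polynomial $y=\sum_ty_tz^t$ of degree less than $4d$ can be written as*

$$
y=(z^dA')\,p+(z^dB')\,q,\qquad \deg p,\ \deg q<2d,
$$

*where all coefficients of $p$ and $q$ have modulus at most $Cd^5\epsilon^{-2}\sum_t|y_t|$. The constant $C$ is absolute.*

The proof is in Appendix B. Inverse-square bounds for Bézout's identity under a coprimality assumption appear in [13], with constants depending on the degrees. The same exponent occurs, up to logarithms, in the corona theorem [14]. We need a statement for arbitrary real pairs, with polynomial dependence on the degree.

**Proposition 2.** *If $2<\beta<4$ and $C\le K\le N$, then every reference has $\kappa\ge cK^{1/4}/\log^5K$.*

*Proof.* Take $\ell=\lceil c_0^{-1}\log K\rceil$ and $\epsilon=C_1\ell^{7/2}K^{-1/4}$, with $C_1$ fixed below.

Let $\mathcal H$ be the space of real functions $\sum_kT_ke^{2\pi ikx/P}$, where $k\in\mathbb Z+\frac12$ and $|k|<2d$. It has real dimension $4d$. Since $4d<P$, these exponentials are orthogonal on $I$.

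Require that $\Re\{r_j\overline{v(j)}\}$ agree on $I$ with some $T\in\mathcal H$. This imposes

$$
P-4d\le(2-4/\beta+C\eta)\ell+C
$$

real linear conditions on $v\in\mathcal V$. Since $\beta<4$, we have $4/\beta>2-4/\beta$. So for small $\eta$, (4) gives a normalized solution $v$. Orthogonality and (3) give $\sum_k|T_k|^2\le C$, and hence $\sum_k|T_k|\le C\sqrt\ell$.

Write $v=A+iB$ with $A,B$ real, in the variable $z=e^{2\pi ix/P}$. For half-integer $k$, $z^k$ means $e^{2\pi ikx/P}$. Apply Lemma 2 with $y=z^{2d-1/2}T$, and define

$$
v'=A'+iB',\qquad u=-\Re\{z^{1/2-d}p\}-i\,\Re\{z^{1/2-d}q\}.
$$

Since $A',B',T$ are real, $\Re\{u\overline{v'}\}=-T$. Therefore

$$
\Re\{(u(j)+r_j)\overline{v'(j)}\}=\Re\{r_j\overline{(v'-v)(j)}\},\qquad j\in I.\tag{5}
$$

Moreover, $\sup|v'-v|\le C\ell\epsilon$ and $\sup|u|\le C\ell^{13/2}\epsilon^{-2}$.

Both $u$ and $v'$ have frequencies of modulus at most $d/P$. Lemma 1 gives $U\in\mathcal T_n$ approximating $w_{2\ell}u$ and $V\in\mathcal T_n$ approximating $w_\ell v'$. We have

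$$
M\|U\|_2^2\le C\ell^{14}\epsilon^{-4}=CK/C_1^4 .
$$

Choose $C_1$ so that $U$ is admissible and $\sup|u|\le\sqrt K$. For large $K$, $\max_j|V(\theta_j)|\ge1/2$.

The support of $w_\ell$ lies in $I$, where $w_{2\ell}=1$. By (3), (5) and Lemma 1,

$$
\Big(\sum_{j\in J}|\Phi(\theta_j)|^2\Big)^{1/2}\le C\ell^{3/2}\epsilon+C\sqrt K\,e^{-c_0\ell}\le C\ell^5K^{-1/4}.
$$

The claim follows from (2). ∎

## 4 Explicit measurement systems

Each reference in this section consists of impulses placed outside the support of the signal.

### 4.1 One impulse

A gap between the impulse and the signal was already allowed in [1]. When the impulse is too weak to make the signal minimum phase, the gap lets us cancel the offending zeros in the analysis.

**Proposition 3.** *If $2<\beta\le3$ and $C\le K\le cN$, then a single impulse achieves $\kappa\le e^{CK}$.*

*Proof.* Let $g=M/2-N-1$, so that $cN\le g\le N$. Take $r=1$, with $U,V$ supported on the powers $g+1,\dots,g+N$. Let $U$ be admissible and put $X=1+U$. The degree of $\Phi=\Re\{X\overline V\}$ is less than $M/2$, so $\|\Phi\|_M=\|\Phi\|_2$.

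*Counting zeros.* Choose $R\in[1+1/N,1+2/N]$ so that $X$ has no zero on $|z|=R$. On that circle,

$$
\mu:=\Re U+\tfrac12|U|^2-\log|X|\ge0,
$$

because $\log(1+t)\le t$. Let $\zeta$ run over the zeros of $X$ in $|z|<R$, with multiplicity. Jensen's formula gives

$$
\operatorname*{mean}_{|z|=R}\mu+\sum_\zeta\log\frac R{|\zeta|}=\tfrac12\|U\|_{2,R}^2\le\frac{CK}N.\tag{6}
$$

Let $Z$ be the multiset of zeros with $|\zeta|\le1+1/(2N)$. By (6), $|Z|\le C_2K$ for some $C_2\ge1$, and $|\zeta|\ge e^{-CK/N}$ for all $\zeta\in Z$.

*Bounding $X$ from below.* For $|z|=1$, the Poisson kernel of the disc of radius $R$ is at most $CN$. The Poisson–Jensen formula and (6) give

$$
\log|X(z)|\ge\Re U(z)-CK-\frac12\sum_\zeta\log\Big(1+\frac{(R^2-1)(R^2-|\zeta|^2)}{R^2|z-\zeta|^2}\Big).
$$

For $\zeta\notin Z$ we have $|z-\zeta|\ge1/(2N)$, so the summand is at most $CN\log(R/|\zeta|)$. These summands total at most $CK$. For $\zeta\in Z$, use $R^2-|\zeta|^2\le C(1/N+|z-\zeta|)$. Since $|U(z)|\le\sqrt K$, we obtain

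$$
|X(z)|\ge e^{-CK}\prod_{\zeta\in Z}\min(1,N|z-\zeta|),\qquad |z|=1.\tag{7}
$$

*Cancelling the zeros.* Put $m=\lfloor g/(C_2K)\rfloor$. Since $K\le cN$, we have $1\le m\le N$, and $m$ is of order $N/K$. Define

$$
Q(z)=\prod_{\zeta\in Z}(z^m-\zeta^m),\qquad W(z)=Q(z)\,\overline{Q(1/\bar z)}\,V(z).
$$

On the unit circle, $|z^m-\zeta^m|\le C\min(1,N|z-\zeta|)$. So (7) gives $|Q|\le e^{CK}|X|$ there.

Since $\deg Q\le g$, $W$ is a polynomial, and $W/X$ is analytic on the closed unit disc and vanishes at $0$. On the circle, $\Re\{W/X\}=|Q/X|^2\Phi$. Thus

$$
\|W\|_2\le\sqrt2\,\|X\|_\infty\,\big\||Q/X|^2\Phi\big\|_2\le e^{CK}\|\Phi\|_2 .
$$

Finally, choose a constant $0<c_2<1/2$ such that $2c_2\le|\zeta|^m\le1/(2c_2)$ for all $\zeta\in Z$. Let $\rho^m=c_2$. On $|z|=\rho$, each product $|z^m-\zeta^m|\,|z^{-m}-\bar\zeta^m|$ is at least $1/2$. Hence

$$
\|W\|_2\ge\|W\|_{2,\rho}\ge2^{-|Z|}\rho^M\|V\|_2\ge e^{-CK}\|V\|_2 .
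$$

The last two displays and (2) prove the claim. ∎

### 4.2 Three impulses

Put $L=2\sqrt K$ and $\chi_a=z^a+z^{-a}$. We now allow $1\le\|r\|_M\le2$. If

$$
\|V\|_2\le\Gamma\,\|\Phi_r(U,V)\|_M\quad\text{whenever }\|U\|_\infty\le L,
$$

then (2) gives $\kappa\le\Gamma$ for the reference $r/\|r\|_M$. Write $V=A+iB$ and $U=U_1+iU_2$, with all four polynomials real.

**Proposition 4.** *If $3<\beta<4$ and $C\le K\le N$, then the three-impulse reference*

$$
r_j=\chi_a(\theta_j)+i(-1)^j,\qquad a=M/2-2n-1,
$$

*after normalization, achieves $\kappa\le CK^{1/(2(\beta-3))}$.*

*Proof.* Here $\|r\|_M^2=3$, and

$$
\Phi=\Psi+(-1)^jB,\qquad \Psi=(\chi_a+U_1)A+U_2B\in\mathcal T_{a+n}.
$$

Since $a+n<M/2-n$, the two terms occupy disjoint DFT frequencies. So $\|\Psi\|_2$ and $\|B\|_2$ are both at most $\|\Phi\|_M$.

Choose $\rho$ with $\rho^{a-n}=4L$. By (1), $|\chi_a+U_1|\ge\rho^a/2$ on $|z|=\rho$. Using (1) again,

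$$
\|A\|_2\le\|A\|_{2,\rho}\le2\rho^{-a}\big(\rho^{a+n}\|\Psi\|_2+L\rho^{2n}\|B\|_2\big)\le3\rho^n\|\Phi\|_M .
$$

Now $n/(a-n)=1/(\beta-3)+O(1/N)$ and $L\le2\sqrt N$. Hence $\rho^n\le CL^{1/(\beta-3)}$. ∎

### 4.3 Five impulses

As $\beta\uparrow4$, the exponent in Proposition 4 tends to $1/2$. To reach $1/4$, we add two weak impulses with relative amplitude of order $K^{-1/4}$. The main estimate is proved in Appendix C.

**Lemma 3.** *Let $k\ge2$ and $n',m\ge1$ be integers with $M=8n'-2m+2$. Suppose that*

$$
\omega:=\frac1{2(k-1)}+(3k+6)\frac m{n'}\le\frac12 .
$$

*Set $a=2n'-m$, $p=n'-(2k+4)m$, $\sigma=L^{-1/2}$, and*

$$
r_j=\chi_a(\theta_j)+(-1)^j\big(i-\sigma\chi_p(\theta_j)\big).\tag{8}
$$

*If $L$ exceeds a constant depending only on $k$, then all $U,V\in\mathcal T_{n'}$ with $\|U\|_\infty\le L$ satisfy*

$$
\|V\|_\infty\le C_kL^{1/2+\omega}\sqrt M\,\|\Phi_r(U,V)\|_M .
$$

**Proposition 5.** *If $3.99\le\beta<4$ and $C\le K\le N$, then a five-impulse reference achieves $\kappa\le CK^{1/4+(5/2)\sqrt{4-\beta}}$.*

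*Proof.* Put $\Delta=4-\beta\le1/100$, and choose

$$
n_1=\lfloor\Delta n/20\rfloor,\qquad n'=n+n_1,\qquad m=4n'+1-M/2,\qquad k=1+\Big\lceil\frac1{2\sqrt\Delta}\Big\rceil .
$$

Then $m=\Delta n+4n_1+O(1)$. For large $N$, we have $m\ge1$ and $m/n'\le4\Delta/3$. It follows that

$$
\omega\le3\sqrt\Delta+16\Delta\le5\sqrt\Delta\le\tfrac12 .
$$

Use the reference (8), for which $\|r\|_M^2=3+2\sigma^2\le4$.

Let $w\in\mathcal T_{n_1}$ be the Dirichlet kernel, normalized by $w(0)=1$. For $U,V\in\mathcal T_n$ with $\|U\|_\infty\le L$, apply Lemma 3 to $U$ and $w(\cdot-\theta_l)V$. Since $w$ is real, the window simply multiplies $\Phi$. Thus

$$
|V(\theta_l)|^2\le CL^{1+2\omega}\sum_jw(\theta_j-\theta_l)^2\,|\Phi_r(U,V)(\theta_j)|^2 .
$$

Sum over $l$, using $\sum_lw(\theta_l)^2=M/(2n_1+1)\le C$. This gives $\|V\|_2\le CL^{1/2+\omega}\|\Phi\|_M$, which is the claim. ∎

Propositions 1 and 3 prove Theorem 1(a). Propositions 2, 4 and 5 prove Theorem 1(b).

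## 5 Conclusion

We have bounded how far the measurement system of [1] can be improved by changing its reference. For complex signals in the unit ball and a fixed oversampling ratio, the findings are:

- *Energy.* At ratios between two and four, bounded worst-case noise amplification requires reference energy of order $N$. The minimum phase design attains this order.
- *Oversampling.* The best amplification changes from exponential to polynomial in $N/E$ at ratio three, and becomes constant at ratio four.
- *Exponent.* Any fixed fractional saving on the $4N$ samples of holography costs a factor $(N/E)^{1/4}$, up to logarithms. No larger exponent is valid for all ratios below four.

Two questions remain open. At $\beta=3$ we know only the bounds of Propositions 2 and 3. For a fixed $3<\beta<4$, we have not determined the exact exponent between $1/4$ and $\gamma(\beta)$. Our results concern worst-case signals and the information contained in the measurements. They do not address typical signals or the running time of recovery.

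## Appendix A: Proof of Lemma 1

Put $q=\lfloor\eta^2\ell/2\rfloor$ and

$$
\psi(x)=\Big(\frac{\sin(\pi\eta x/q)}{\pi\eta x/q}\Big)^{2q}.
$$

The Fourier transform of $\psi$ is supported in $[-\eta,\eta]$. Also $\psi(0)=1$ and $0\le\psi(x)\le(\eta\ell/(2\pi|x|))^{2q}$. With $t$ ranging over integers, define

$$
W(x)=\frac{\sum_{|t|\le\alpha+\eta\ell/2}\psi(x-t)}{\sum_{t\in\mathbb Z}\psi(t)}.
$$

The denominator is at least one, and $0\le W\le1$ on $\mathbb Z$. Let $w_\alpha(j)$ be $1$ for $|j|\le\alpha$, $0$ for $|j|>\alpha+\eta\ell$, and $W(j)$ in between.

The difference $W-w_\alpha$ on $\mathbb Z$ involves only values $\psi(t)$ with $|t|>\eta\ell/2$. Therefore, for large $\ell$,

$$
\sum_{j\in\mathbb Z}(1+|j|)|W(j)-w_\alpha(j)|\le C\ell^2\sum_{|t|>\eta\ell/2}|t|\,\psi(t)\le C\ell^4\pi^{-2q}\le e^{-c_0\ell}.
$$

Define $F(2\pi x/M)=\sum_{t\in\mathbb Z}(Wf)(x+tM)$. The Fourier transform of $Wf$ is supported in $[-n/M,n/M]$, so $F\in\mathcal T_n$. For $j\in J$ and $t\ne0$, we have $w_\alpha(j+tM)=0$ and $|j|\le|j+tM|$. The claimed bound now follows from the previous display. ∎

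## Appendix B: Proof of Lemma 2

Put $D=2d$. For polynomials $f,g$ of degree at most $D$, let $R(f,g)$ be the determinant of the Sylvester map $(p,q)\mapsto fp+gq$, where $\deg p,\deg q<D$. This resultant is a nonzero polynomial of degree $D$ in the coefficients of each argument.

*Choice of the perturbation.* Parameterize a real pair $(A',B')$ by its constant terms and by the real and imaginary parts of its positive-frequency coefficients. These $2D+2$ real coordinates are related to the coefficients of $f=z^dA'$ and $g=z^dB'$ by an invertible complex-linear map. So $R$ is a nonzero polynomial in these coordinates, of degree at most $D$ in each.

Choose $(A',B')$ to maximize $|R|$ on the cube of half-side $\epsilon$ centered at $(A,B)$. The maximum is positive.

Markov's inequality bounds the derivative of a degree-$D$ polynomial on an interval of length $2\epsilon$ by $D^2/\epsilon$ times its maximum modulus. Each derivative $\partial_{f_j}$ or $\partial_{g_k}$ is either a coordinate derivative or has the form $\frac12(\partial\pm i\partial')$ for two coordinate derivatives. At the maximizer, therefore,

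$$
|\partial_{f_j}\partial_{g_k}\log R|=\Big|\frac{\partial_{f_j}\partial_{g_k}R}R-\frac{\partial_{f_j}R\;\partial_{g_k}R}{R^2}\Big|\le\frac{2D^4}{\epsilon^2}.\tag{9}
$$

*The inverse in terms of these derivatives.* Suppose for now that $R\ne0$ and that $f$ has $D$ simple nonzero roots $\zeta$. Then $R=\pm f_D^D\prod_\zeta g(\zeta)$, and

$$
\partial_{g_k}\log R=\sum_\zeta\frac{\zeta^k}{g(\zeta)},\qquad \partial_{f_j}\zeta=-\frac{\zeta^j}{f'(\zeta)}.
$$

Put $H_s=\sum_\zeta\zeta^s/(f'(\zeta)g(\zeta))$. Up to sign, these are the entries of the classical Hankel inverse of the Bézout matrix [15]. We differentiate once more and antisymmetrize. The terms containing $g'$ cancel, leaving

$$
(\partial_{f_j}\partial_{g_k}-\partial_{f_k}\partial_{g_j})\log R=(j-k)H_{j+k-1}.\tag{10}
$$

Every $s$ with $0\le s\le2D-2$ equals $j+k-1$ for some distinct $j,k\in\{0,\dots,D\}$.

Let $fp+gq=z^t$ with $0\le t\le2D-1$. Lagrange interpolation gives

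$$
q(z)=\sum_\zeta\frac{\zeta^t}{f'(\zeta)g(\zeta)}\cdot\frac{f(z)}{z-\zeta}.
$$

The coefficient of $z^l$ in $f(z)/(z-\zeta)$ is $\sum_{s>l}f_s\zeta^{s-l-1}=-\sum_{s\le l}f_s\zeta^{s-l-1}$. Consequently,

$$
q_l=\begin{cases}\ \ \ \sum_{s>l}f_sH_{t+s-l-1},&t\le l,\\[1mm] -\sum_{s\le l}f_sH_{t+s-l-1},&t>l.\end{cases}\tag{11}
$$

In both cases, every index of $H$ lies in $[0,2D-2]$.

Substituting (10) into (11) gives an identity between rational functions of $(f,g)$ that are regular wherever $R\ne0$. By continuity it holds at the maximizer, with no assumption on the roots. There $|f_s|\le3$, so (9) gives $|q_l|\le12(D+1)D^4\epsilon^{-2}$.

Exchanging $f$ and $g$ gives the same bound for $p$. A general right-hand side $y$ follows by linearity. ∎

## Appendix C: Proof of Lemma 3

In this appendix we write $n$ for $n'$, and constants depend only on $k$. The condition $\omega\le1/2$ implies $p\ge2n/3$. We have $M/2=a+2n+1$ and

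$$
\Phi=\Psi+(-1)^jD,\qquad \Psi=\chi_aA+U_1A+U_2B,\qquad D=B-\sigma\chi_pA .
$$

Let $G$ be the part of $A$ with frequencies in $[-m,m]$. Define

$$
e_1=A-G\in\mathcal T_n,\qquad e_2=B-\sigma\chi_pG\in\mathcal T_n,\qquad e_0=\chi_aG+U_1A+U_2B\in\mathcal T_{2n}.
$$

*Step 1: the measurements control $e_0,e_1,e_2$.* Hats denote Fourier coefficients. For $2n<t\le a+n$, the DFT coefficient of $\Phi$ at $t$ is

$$
\hat A_{t-a}-\sigma\hat A_{t-M/2+p}.
$$

The first index runs over $(m,n]$, and the second is less than $-m$. Since $A$ is real and $\sigma\le1/2$, it follows that $\|e_1\|_2\le C\|\Phi\|_M$.

For $|t|\le n$, the DFT coefficient of $\Phi$ at $M/2+t$ is $\hat D_t$. Since $e_2=D+\sigma\chi_pe_1$ lies in $\mathcal T_n$, we get $\|e_2\|_2\le C\|\Phi\|_M$. The same bound then holds in turn for $D$, for $\Psi$, and for $e_0=\Psi-\chi_ae_1$. By (1),

$$
\epsilon:=\max_{l}\|e_l\|_\infty\le C\sqrt M\,\|\Phi\|_M .
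$$

Also $\|V\|_\infty\le2\|G\|_\infty+2\epsilon$. If $G=0$ we are done. Otherwise, scale $V$ so that $\|G\|_\infty=1$. It suffices to rule out

$$
\epsilon\le\sigma\tau,\qquad\text{where }\tau=L^{-\omega}.
$$

Assume this inequality, and note that $L^{-1/2}\le\tau\le1$.

*Step 2: the terms containing $U_1$.* The definition of $e_0$ can be written as

$$
\chi_aG+\sigma\chi_pU_2G=Y-U_2e_2,\qquad Y=e_0-U_1(G+e_1).\tag{12}
$$

Solving for $U_1G$ on the unit circle gives

$$
\|U_1G\|_\infty\le\epsilon+2L\epsilon+2+2\sigma L\le7\sqrt L .
$$

Choose $\rho$ with $\rho^n=L$. Put $\lambda=\rho^m$ and $\mu=\rho^{n-p}=\lambda^{2k+4}$, and abbreviate $\|\cdot\|_{\infty,\rho}$ to $\|\cdot\|_\rho$. By (1), $1\le\|G\|_\rho\le\lambda$, and

$$
\|YG\|_\rho\le\epsilon L^2\lambda+7L^{3/2}\lambda(\lambda+\epsilon L)\le15\,\tau L^2\lambda^2.\tag{13}
$$

*Step 3: the terms containing $U_2$.* Let $x_l=\sigma\|U_2G^l\|_\rho/L$. Then $x_1\le\sqrt L\,\lambda$. Multiply (12) by $G^l$, with $l\ge1$. By (13) and $\|e_2\|_\rho\le\sigma\tau L$,

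$$
\big\|\chi_aG^{l+1}+\sigma\chi_pU_2G^{l+1}\big\|_\rho\le\tau L^2\big(15\lambda^{l+1}+x_l\big).\tag{14}
$$

On $|z|=\rho$ we have $|\chi_a|\le2L^2$ and $|\chi_p|\ge L/(2\mu)$. Hence

$$
x_{l+1}\le2\mu\tau\,x_l+34\,\mu\lambda^{l+1}.
$$

The definition of $\omega$ gives $\mu\tau\le L^{-1/(2(k-1))}$. After $k-1$ iterations, we obtain $x_k\le C\mu\lambda^k$.

*Step 4: separating frequencies.* Take $l=k$ in (14). The right side is at most $C\tau\mu L^2\lambda^{k+1}$.

On the left side, the term $z^aG^{k+1}$ has frequencies within $(k+1)m$ of $a$. Every other term has frequencies at most

$$
n+p+(k+1)m=a-(k+2)m .
$$

Apply the trapezoidal Fourier multiplier that equals one for $|t-a|\le(k+1)m$ and zero for $|t-a|\ge(k+2)m$. Its kernel is a modulated difference of two Fejér kernels with weights $k+2$ and $k+1$. So its norm on $L^\infty$ of any centered circle is at most $2k+3$. It isolates $z^aG^{k+1}$, and therefore

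$$
L^2/\lambda=\rho^a\le\|z^aG^{k+1}\|_\rho\le C\tau\mu L^2\lambda^{k+1}.
$$

Thus $1\le C\tau\lambda^{3k+6}=CL^{-1/(2(k-1))}$, which is false for large $L$. ∎
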